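# Instance-Optimal PAC Reinforcement Learning in Polynomial Time: Deterministic versus Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

For PAC reinforcement learning in deterministic episodic MDPs of horizon $H$, Tirinzoni, Al-Marjani and Kaufmann proved instance-dependent upper and lower bounds that differ by a factor $H^2$ and logarithms. We strengthen both. We introduce a minimum flow $\Gamma$ in which the demand of an arc is the inverse product of its return gap and a *slack*. With unit-variance Gaussian rewards, every $(\epsilon,\delta)$-PAC algorithm needs $\Omega(\Gamma\log(1/\delta))$ episodes. We give a polynomial-time algorithm that needs $O(\Gamma\log(1/\delta))+\widetilde O(H\Gamma)$ episodes, plus a covering term that is necessary up to a logarithm. The factor $H$ in the second term cannot be removed. Finally, we show that deterministic transitions are essential. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm matches the known instance-dependent lower bound for stochastic MDPs within polylogarithmic factors, even when $H=3$ and the transitions are known.

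## 1 Introduction

In probably approximately correct (PAC) reinforcement learning [17], an agent explores a Markov decision process (MDP) until it can name a policy that is $\epsilon$-optimal with probability $1-\delta$. The number of episodes it uses is its sample complexity. An instance-optimal algorithm keeps this number close to the smallest possible one on each MDP.

Tirinzoni, Al-Marjani and Kaufmann [1] studied this goal for deterministic transitions and rewards with noise level $\sigma$. Their bounds involve a minimum flow $\Phi$ whose demands are inverse squared return gaps. They proved that $\Omega(\sigma^2\Phi\log(1/\delta))$ episodes are necessary and that their algorithm EPRL uses $\widetilde O(H^2\sigma^2\Phi\log(1/\delta))$. They left open the right dependence on $H$ and the extension to stochastic MDPs.

Later work addressed parts of these questions. Al-Marjani et al. [2] proved an asymptotic lower bound $\mathcal C_{\rm LB}\log(1/\delta)$ for all tabular MDPs. The algorithms that come closest to it [3, 4] lose powers of $H$ and enumerate all policies, and the efficient algorithm of [5] does not match it. Whether it can be nearly matched in polynomial time is the open question of [2]. More is known for *exact* identification of a unique optimum ($\epsilon=0$). There, asymptotically optimal algorithms exist for MDPs [6] and for combinatorial semi-bandits [7, 8], which include deterministic MDPs, and finite-$\delta$ bounds appear in [8, 9, 10]. Appendix A gives a detailed comparison and identifies the ideas we borrow.

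**Contributions.** We define a complexity $\Gamma$ with $\Phi\le\Gamma\le H\Phi$ and prove the following.

1. Every PAC algorithm needs $\sigma^2\Gamma\log(1/4\delta)/48$ episodes in expectation, for every $\epsilon$ and every $\delta<1/4$ (Theorem 1).
2. A polynomial-time algorithm matches this bound up to a *universal constant* and an explicit term independent of $\delta$ (Theorem 3).
3. The smallest achievable ratio to the best algorithm for each instance is $\widetilde\Theta(1+H/\log(1/\delta))$ (Theorems 1, 3 and 4). The ratio obtained in [1] is $\widetilde O(H^2)$.
4. The question of [2] has a positive answer for deterministic MDPs and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a negative answer in general (Theorem 5).

The main tool for the positive results is Lemma 2. It replaces the exponentially many quadratic constraints that arise from change of measure by a single dynamic program, at the cost of a factor 12.

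## 2 Preliminaries

A deterministic MDP with $S$ states, $A$ actions and horizon $H$ is a layered directed acyclic graph with one source and one sink. Its arcs $e\in\mathcal E$ are the $N\le SAH$ reachable state-action-stage triplets. We identify a policy with the path it follows and write $\Pi$ for the set of paths. We assume $|\Pi|\ge2$. As in [1], the graph is known. Playing a path reveals an independent $\sigma^2$-sub-Gaussian reward with unknown mean $r_e$ on each of its arcs.

For $x\in\mathbb R^{\mathcal E}$, let $x(\pi)=\sum_{e\in\pi}x_e$. For a reward vector $\theta$, let $\pi_\theta$ be a maximizer of $\theta(\pi)$, with ties broken by a fixed rule. Define
$$\Delta^\theta(\pi)=\theta(\pi_\theta)-\theta(\pi),\qquad \overline\Delta{}^\theta_e=\min_{\pi\ni e}\Delta^\theta(\pi),\qquad \Delta^\theta_{\min}=\min_{\pi\ne\pi_\theta}\Delta^\theta(\pi).$$
When $\theta=r$ we drop the superscript and write $\pi^\star=\pi_r$. Then $\overline\Delta_e$ is the deterministic return gap of [1]. We set $\epsilon_\star=\epsilon+\Delta_{\min}$.

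**Learning problem.** Fix $\epsilon\ge0$ and $\delta\in(0,1/4)$. An algorithm chooses paths adaptively, stops after $\tau$ episodes and returns a path $\widehat\pi$.

**Definition 1.** An algorithm is $(\epsilon,\delta)$-PAC on a class of MDPs if, on each of them, $\mathbb P(\tau<\infty,\ \Delta(\widehat\pi)>\epsilon)\le\delta$, and $\tau<\infty$ almost surely whenever $\epsilon_\star>0$.

Our bounds concern instances with $\epsilon_\star>0$. We write $\mathfrak M_{\sigma^2}$ for the class with Gaussian rewards of variance $\sigma^2$ and arbitrary means. The symbols $C$ and $\lesssim$ refer to universal constants. In our bounds, $\widetilde O$ hides powers of $\log N$ and the factor
$$\Lambda=\log\log(16N+\sigma/\epsilon_\star).$$

**Minimum flows.** A flow $\eta$ is a nonnegative combination of path indicators, and its value $\varphi(\eta)$ is the sum of the coefficients. For demands $c\ge0$, let $\varphi^\star(c)=\min\{\varphi(\eta):\eta\ge c\}$. This function is monotone, positively homogeneous and subadditive. For integer demands, an optimal integer combination of paths can be found in polynomial time (see [1, Appendix B]). Let $W=\varphi^\star(\mathbf 1)\le N$ be the number of episodes needed to visit every arc.

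## 3 The Complexity of Deterministic MDPs

**On gaps and slacks.** Fix $\theta$ and $\lambda\ge0$ such that $\lambda_\star:=\lambda+\Delta^\theta_{\min}>0$. Let $g_e=\overline\Delta{}^\theta_e+\lambda$ and
$$\Phi(\theta,\lambda)=\varphi^\star\Big(e\mapsto \frac{\mathbf 1\{e\notin\pi_\theta\}}{g_e^2}\Big).$$
The bounds of [1] are, up to constants, those quoted above with $\Phi=\Phi(r,\epsilon)$. They also put demands on $\pi^\star$, but these are $O(\epsilon_\star^{-2})=O(\Phi)$ and are served by a single path.

The number $g_e$ is the amount that can be added to the reward of one arc $e\notin\pi_\theta$ while $\pi_\theta$ stays $\lambda$-optimal. An algorithm, however, makes errors on all arcs at once. This motivates the next definition.

**Definition 2.** A *slack* is a vector $b$ that is zero on $\pi_\theta$, positive elsewhere, and satisfies $b(\pi)\le\Delta^\theta(\pi)+\lambda$ for all $\pi\in\Pi$. Define
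$$\Gamma(\theta,\lambda)=\inf_{b\text{ slack}}\ \varphi^\star\Big(e\mapsto\frac{\mathbf 1\{e\notin\pi_\theta\}}{b_e\,g_e}\Big),\qquad \Gamma=\Gamma(r,\epsilon).$$

The constraint on $b$ says that $\pi_\theta$ is $\lambda$-optimal for the rewards $\theta+b$, which one dynamic program can check.

**Lemma 1.** $\ \lambda_\star^{-2}\le\Phi(\theta,\lambda)\le\Gamma(\theta,\lambda)\le\min\{H\,\Phi(\theta,\lambda),\ N\lambda_\star^{-2}\}$.

Both extremes occur. If the graph consists of two disjoint paths, then $\Gamma=H\Phi$. If there is one state per stage and $\Delta_{\min}\ge\epsilon$, then $b=\overline\Delta$ is a slack and $\Gamma\le2\Phi$.

**Lemma 2 (Linearization).** Let $R(\theta,\lambda)$ be the infimum of $\varphi(\eta)$ over the flows satisfying
$$\sum_{e\in\pi\setminus\pi_\theta}\frac1{\eta_e}\le\big(\Delta^\theta(\pi)+\lambda\big)^2\qquad\text{for all }\pi\in\Pi.\tag{1}$$
Then $R(\theta,\lambda)\le\Gamma(\theta,\lambda)\le12R(\theta,\lambda)$.

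Both lemmas are proved in Appendix B.

**Lower bound.** After rescaling, the expected visit counts of any PAC algorithm satisfy (1), even when many answers are correct. This gives the following result, proved in Appendix C.1.

**Theorem 1.** Every algorithm that is $(\epsilon,\delta)$-PAC on $\mathfrak M_{\sigma^2}$ satisfies, on every instance of this class,
$$\mathbb E[\tau]\ge\max\Big\{\frac{\sigma^2\Gamma}{48}\log\frac1{4\delta},\ \frac W2\Big\}.$$

## 4 Slack-Based Policy Identification

Our algorithm, SPI, refines a guess $\theta$ of the rewards at low confidence and then verifies $\pi_\theta$ at confidence $\delta$. Following [11, 9], we measure errors relative to gaps, using the seminorm
$$\|x\|_{\theta,\lambda}=\max_{\pi\ne\pi_\theta}\frac{|x(\pi)-x(\pi_\theta)|}{\Delta^\theta(\pi)+\lambda}.$$
Let $Z$ be a standard Gaussian vector and let $\odot$ be the entrywise product. For $u\in\mathbb R^{\mathcal E}$, put
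$$v(u)=\sup_{|z|_2\le1}\|u\odot z\|_{\theta,\lambda},\qquad w(u)=\mathbb E\|u\odot Z\|_{\theta,\lambda}.$$
These are seminorms invariant under sign changes of coordinates, so they are nondecreasing in each $|u_e|$. Taking infima over positive flows, define
$$\rho(\theta,\lambda)=\inf\{\varphi(\eta):v(\eta^{-1/2})\le1\},\qquad \gamma(\theta,\lambda)=\inf\{\varphi(\eta):w(\eta^{-1/2})\le1\}.$$
Let $\gamma=\gamma(r,\epsilon)$. This is the Gaussian-width complexity of [11, 9].

**Lemma 3.** At every $(\theta,\lambda)$, we have $\Gamma/12\le\rho\le4\Gamma$ and $\rho/2\le\gamma\le2\rho\log(2|\Pi|)$.

**Sampling rule.** For $\beta\ge1$, the procedure $\mathrm{Estimate}(\theta,\lambda,\beta)$ has three steps.

1. Compute a slack and a flow $\eta$ meeting its demands, with $\varphi(\eta)\lesssim\Gamma(\theta,\lambda)$. Set $\eta^1=2\eta+2\varphi(\eta)\mathbf 1_{\pi_\theta}$.
2. Draw $m=\lceil64(3N+\beta+2)\rceil$ independent copies $Z^i$ of $Z$, and let $\widehat w(u)=\frac1m\sum_i\|u\odot Z^i\|_{\theta,\lambda}$. Up to a constant factor, minimize $\varphi(\eta^2)$ over flows $\eta^2$ and vectors $u\ge(\eta^2)^{-1/2}$ with $\widehat w(u)\le1$.
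3. Set $n=\lceil C_1\sigma^2(\beta\eta^1+\eta^2)\rceil$ and play a minimum integer flow for the demands $n$. For each arc $e$, return the average of the first $n_e$ rewards collected there in this step.

Here $\eta^1,\eta^2$ are two flows, and $C_1$ is a universal constant fixed in Appendix D.1. That appendix also shows that Steps 1 and 2 reduce to linear programs of polynomial size.

> **Algorithm 1 (SPI).** Input: the graph, $\sigma,\epsilon,\delta$, and a search confidence $\delta_0\in\{1,\delta\}$.
>
> For $k=1,2,\dots$, run the following attempt on fresh samples, interrupting it after $2^k$ episodes.
>
> 1. Visit every arc, using $W$ episodes, and let $\theta_e$ be the first reward seen on $e$. Set $\lambda=8H\sigma\sqrt{2\log(32N/\delta_0)}$ and $\ell=1$.
> 2. While $\lambda>\epsilon+\Delta^\theta_{\min}/6$: set $\theta\leftarrow\mathrm{Estimate}(\theta,\lambda,\log(32\ell^2/\delta_0))$, $\lambda\leftarrow\lambda/2$ and $\ell\leftarrow\ell+1$.
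> 3. Set $\widehat r\leftarrow\mathrm{Estimate}(\theta,\epsilon,\log(16k^2/\delta))$.
> 4. If (2) holds, stop and return $\pi_\theta$.

**Stopping rule.** The test in Line 4 is
$$\widehat r(\pi)-\widehat r(\pi_\theta)+\tfrac1{24}\big(\Delta^\theta(\pi)+\epsilon\big)\le\epsilon\qquad\text{for all }\pi\in\Pi.\tag{2}$$
It requires one dynamic program, with rewards $\widehat r-\theta/24$. The gaps $\overline\Delta{}^\theta_e$ and $\Delta^\theta_{\min}=\min_{e\notin\pi_\theta}\overline\Delta{}^\theta_e$ require one forward and one backward pass. Hence the first $t$ episodes take time polynomial in $N$, $t$, $\log(1/\delta)$ and the numerical precision.

## 5 Theoretical Guarantees

**Theorem 2.** SPI is $(\epsilon,\delta)$-PAC on deterministic MDPs with $\sigma^2$-sub-Gaussian rewards.

**Theorem 3.** With $\delta_0=1$, SPI satisfies
$$\mathbb E[\tau]\ \lesssim\ \sigma^2\Gamma\log\frac1\delta+\big(\sigma^2\gamma+\sigma^2\Gamma\Lambda+W\big)\log N,$$
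where $\gamma\lesssim\Gamma\log|\Pi|\le\Gamma H\log A$. With $\delta_0=\delta$, the same bound with its first term multiplied by $\log N$ holds for $\tau$ with probability at least $1-\delta$.

The first term is the lower bound of Theorem 1, with no loss in $H$ and no logarithmic loss. Lemma 1 also gives
$$\mathbb E[\tau]\lesssim\sigma^2\min\Big\{H\Phi,\frac{SAH}{\epsilon^2}\Big\}\Big(\log\frac1\delta+\widetilde O(H)\Big)+W\log N.\tag{3}$$
This saves a factor $H$ in front of $\log(1/\delta)$ in both bounds of [1, Theorem 3]. When $\Gamma\le2\Phi$, the saving on the instance-dependent bound is $H^2$.

**Remark 1.** Remark 3 of [1] suggests that its lower bound might be raised by a factor $H$. Theorems 1 and 3 show that the possible gain for small $\delta$ is of order $\Gamma/\Phi$, which ranges from 1 to $H$.

**Remark 2.** Appendix C.2 of [1] states a worst-case lower bound of order $SAH^2\log(1/\delta)/\epsilon^2$. By (3), this cannot hold for large $H$ as $\delta\to0$. Its proof treats a set of leaf arcs from different stages as a cut, but a trajectory that stays at a leaf crosses that set many times. The instance-dependent results of [1] are unaffected.

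The next theorem shows that neither a better algorithm nor a better instance-wise lower bound can remove the remaining factor $H$.

**Theorem 4.** Let $H\ge4$, $\sigma=1$ and $0<\epsilon\le1$. Consider the graph with one state and $H$ actions per stage. For $a\in[H]^H$, let $\mathcal M_a\in\mathfrak M_1$ have mean $4\epsilon/H$ for action $a_h$ at stage $h$, and mean 0 elsewhere. Then $\Gamma\le H^2/\epsilon^2$ on each $\mathcal M_a$, and:

- (a) every algorithm that is $(\epsilon,\delta)$-PAC on $\mathfrak M_1$ has $\mathbb E_{\mathcal M_a}[\tau]\ge H^3/(700\epsilon^2)$ for some $a$;
- (b) for every $a$, some algorithm that is $(\epsilon,\delta)$-PAC on $\mathfrak M_1$ has $\mathbb E_{\mathcal M_a}[\tau]\lesssim \frac{H^2}{\epsilon^2}\log\frac1\delta\,\log\big(H\log\frac1\delta\big)$.

Let $\mathrm{OPT}(\mathcal M)$ be the infimum of $\mathbb E_{\mathcal M}[\tau]$ over PAC algorithms, and let $\delta\le1/8$. By Theorems 1 and 3, SPI has $\mathbb E[\tau]/\mathrm{OPT}=\widetilde O(1+H/\log(1/\delta))$ on every Gaussian instance. By Theorem 4, every PAC algorithm has ratio $\Omega\big(1+H/(\log H\,\log(1/\delta))\big)$ on some instance.

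**Proof sketch of Theorem 3.** Call $\theta$ *$\lambda$-accurate* if $\|\theta-r\|_{r,\lambda}\le1/4$. For such a guess, the seminorms of $\theta$ and $r$ agree within a factor 3. A design computed from $\theta$ is then nearly optimal for $r$ and produces a $\lambda/2$-accurate guess. By Lemma 1, only the last $O(\log N)$ scales contribute to the cost. When $\delta_0=1$, the confidence $\delta$ enters only in Line 3, where it multiplies $\Gamma$ alone. The interruptions limit the cost of inaccurate guesses. Appendix D contains the full proof.

## 6 Hardness for Stochastic MDPs

Now allow stochastic transitions, with unit-variance Gaussian rewards. Policies are deterministic and Markovian, $p^\pi_e$ is the probability that $\pi$ visits the triplet $e$, and $N$ still counts triplets. Al-Marjani et al. [2] proved that every PAC algorithm has $\liminf_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\ge\mathcal C_{\rm LB}$, where
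$$\mathcal C_{\rm LB}=2\min_{\pi':\Delta(\pi')\le\epsilon}\ \min_{\omega}\ \max_{\pi}\ \sum_e\frac{(p^\pi_e-p^{\pi'}_e)^2}{\omega_e\,(\Delta(\pi)-\Delta(\pi')+\epsilon)^2}$$
and $\omega$ ranges over the visitation probabilities of randomized policies. They also showed that the leading coefficient of the exponential-time algorithm PEDEL [3] is at most $8H^5\mathcal C_{\rm LB}+4H^6/\epsilon^2$.

We rule out even a generous version of such a guarantee. With $L=\log(1/\delta)$ and an integer $\kappa\ge1$, consider the bound
$$\tau\le\kappa\log^\kappa\!\Big(\frac{NL}\epsilon\Big)\left[\Big(\mathcal C_{\rm LB}+\frac1{\epsilon^2}\Big)L+N^\kappa\Big(\frac{L^{1-1/\kappa}}{\epsilon^2}+\frac{L^\kappa}{\epsilon^{2-1/\kappa}}\Big)\right].\tag{4}$$
It allows any polylogarithmic factor, and any polynomial remainder that is of lower order in $L$ or in $1/\epsilon$. Call an algorithm *polynomial-time* if its first $t$ episodes, including the stopping decisions, take a number of bit operations polynomial in the input size, $t$, $1/\epsilon$ and $L$.

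**Theorem 5.** Consider MDPs with horizon 3, known transitions and unit-variance Gaussian rewards. Suppose there are a constant $\kappa$ and a polynomial-time algorithm that, for all $\epsilon\in(0,1]$ and $\delta\in(0,1/4)$, is $(\epsilon,\delta)$-PAC on this class and satisfies (4) with probability at least $2/3$ on every instance. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

Since $H=3$, an arbitrary extra factor depending on $H$ would not help. The proof, in Appendix E, encodes a Label Cover instance in the transitions so that the stopping time reveals whether it is satisfiable.

In deterministic MDPs, SPI does satisfy (4) for some $\kappa$, by Markov's inequality and the bound $\Gamma\le12\,\mathcal C_{\rm LB}$. To check this bound, let $(\pi',\omega)$ attain the minima and put $\eta=\mathcal C_{\rm LB}\,\omega$. Then $\sum_{e\in\pi\triangle\pi'}1/\eta_e\le(\Delta(\pi)+\epsilon)^2/2$ for all $\pi$. Since $\pi\setminus\pi^\star\subseteq(\pi\triangle\pi')\cup(\pi^\star\triangle\pi')$, the flow $\eta$ satisfies (1), and Lemma 2 applies.

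## 7 Discussion

We determined the coefficient of $\log(1/\delta)$ in deterministic MDPs up to a universal constant, and the best ratio to the instance-wise optimum up to logarithms. Some questions remain.

**Constants and logarithms.** Our constants are large, and we make no claim about empirical performance. We do not obtain the exact asymptotic constant, nor the exact logarithmic factors in the second term of Theorem 3.

**Moderate confidence.** Theorem 4 shows that the second term is necessary on some instances. It does not show that $\gamma$ is necessary on all of them.

**Other models.** As in [1], the lower bounds concern Gaussian rewards. For stochastic transitions, Theorem 5 is compatible with asymptotic results such as [6], because asymptotic optimality does not require a polynomial remainder. The best factor achievable in polynomial time remains unknown.

## References

[1] A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. NeurIPS 2022. arXiv:2203.09251.

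[2] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.

[3] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS 2022.

[4] A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. NeurIPS 2024.

[5] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT 2023.

[6] C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. AISTATS 2026. arXiv:2605.03921.

[7] M. Jourdan, M. Mutný, J. Kirschner, A. Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. ALT 2021.

[8] R.-C. Tzeng, P.-A. Wang, A. Proutiere, C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. NeurIPS 2023.

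[9] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS 2021.

[10] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT 2017.

[11] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS 2020.

[12] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS 2016.

[13] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014. arXiv:1305.1979.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[15] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.

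[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[17] C.-N. Fiechter. Efficient reinforcement learning. COLT 1994.

# Appendix

## A Additional Related Work

**Combinatorial pure exploration.** The closest precedent for Theorems 1–4 is Chen et al. [10]. They study exact identification when each query samples a single arc. Their lower bound uses constraints like (1), and they match its $\log(1/\delta)$ term up to a constant in polynomial time, using the ellipsoid method and approximate Pareto curves. They also prove a separation of the same type as Theorem 4 for a specially constructed set family, using a randomized subsampling test as we do. We treat trajectory feedback and every $\epsilon\ge0$, and Lemma 2 gives a compact formulation in place of their separation oracle.

For semi-bandits with $\epsilon=0$, the efficient algorithm of [9] has a bound of order $\gamma\log(1/\delta)$ times logarithmic factors. In Theorem 3, $\gamma$ does not multiply $\log(1/\delta)$. Also for $\epsilon=0$, the algorithm of [8] attains the exact asymptotic constant, which we do not, together with a polynomial bound at moderate confidence. Our remainder is within a factor $\widetilde O(H)$ of the lower bound on each instance.

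**Borrowed techniques.** Searching at low confidence and then verifying comes from [12, 10]. The gap-normalized seminorm, the Gaussian-width design and the refinement by halving scales come from [11, 9]. The last bound of Lemma 1 is the argument of Kiefer and Wolfowitz [16]. The net argument in Lemma 4 is the standard one from proofs of Dvoretzky's theorem, and Theorem 4(a) is a standard Assouad-type argument. The bound on collision probabilities in Appendix E is [13, Claim 2.3].

## B Slacks and Flows

In this appendix $(\theta,\lambda)$ is fixed and omitted from the notation.

### B.1 Proof of Lemma 1

Some arc outside $\pi_\theta$ has $g_e=\lambda_\star$, so $\Phi\ge\lambda_\star^{-2}$. Applying the slack constraint to a best path through $e$ gives $b_e\le g_e$, so $\Gamma\ge\Phi$. Since $g_e\le\Delta(\pi)+\lambda$ for $e\in\pi$, the choice $b_e=g_e/H$ outside $\pi_\theta$ is a slack. Hence $\Gamma\le H\Phi$.

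Let $\omega$ maximize $\sum_e\log\omega_e$ over flows of value 1. First-order optimality in the direction $\mathbf 1_\pi-\omega$ gives $\sum_{e\in\pi}1/\omega_e\le N$ for every $\pi$. Set $b_e=\lambda_\star/(N\omega_e)$ outside $\pi_\theta$. Then $b(\pi)\le\lambda_\star\le\Delta(\pi)+\lambda$ for $\pi\neq\pi_\theta$, so $b$ is a slack. Its demands are at most $N\omega_e/\lambda_\star^2$, and therefore $\Gamma\le N/\lambda_\star^2$. ∎

### B.2 Proof of Lemma 2

If $\eta$ meets the demands of a slack $b$, then
$$\sum_{e\in\pi\setminus\pi_\theta}\frac1{\eta_e}\le\sum_{e\in\pi}b_eg_e\le(\Delta(\pi)+\lambda)^2 .$$
Hence $R\le\Gamma$.

Conversely, let $\eta$ satisfy (1). It suffices to show that $b_e=1/(12\eta_eg_e)$, for $e\notin\pi_\theta$, defines a slack, because its demands are met by $12\eta$. Fix a path $\pi=(e_1,\dots,e_H)$. Write $D=\Delta(\pi)+\lambda$, $g_k=g_{e_k}$ and $q_k=\mathbf 1\{e_k\notin\pi_\theta\}/\eta_{e_k}$.

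*Arcs as intervals.* Let $x_i$ be the gain in return from replacing $e_1,\dots,e_{i-1}$ by a best route from the source to the tail of $e_i$. Let $D-y_j$ be the gain from replacing $e_{j+1},\dots,e_H$ by a best route from the head of $e_j$ to the sink. Gains are nonnegative, and replacing a longer part can only increase them. So $x_i\ge0$, $y_j\le D$, and both sequences $(x_i)$ and $(y_j)$ are nondecreasing.

For $i\le j$, making both replacements gives a best path among those containing $e_i,\dots,e_j$. Its gap plus $\lambda$ equals $y_j-x_i$. Taking $i=j$, and then applying (1) to this path for general $i\le j$, we get
$$g_k=y_k-x_k,\qquad \sum_{k=i}^jq_k\le(y_j-x_i)^2.\tag{5}$$

*Overlap of middle thirds.* For $t\in[0,D]$, let $K_t$ be the set of indices $k$ with $e_k\notin\pi_\theta$ such that $t$ lies in the middle third of $[x_k,y_k]$. The latter condition means
$$t-x_k\le2(y_k-t)\qquad\text{and}\qquad y_k-t\le2(t-x_k).$$
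Suppose $K_t$ is nonempty, with least element $i$ and greatest element $j$. For every $k\in K_t$, monotonicity gives
$$t-x_i\le2(y_i-t)\le2(y_k-t),\qquad y_j-t\le2(t-x_j)\le2(t-x_k).$$
Adding these yields $y_j-x_i\le2g_k$. By (5), $\sum_{k\in K_t}q_k/g_k^2\le4$.

*Integration.* The $k$-th middle third has length $g_k/3$ and lies in $[0,D]$. Therefore
$$\frac13\sum_{k:\,e_k\notin\pi_\theta}\frac{q_k}{g_k}=\int_0^D\sum_{k\in K_t}\frac{q_k}{g_k^2}\,dt\le4D.$$
This is the required inequality $b(\pi)\le D$. ∎

### B.3 Proof of Lemma 3

By the equality case of Cauchy–Schwarz,
$$v(\eta^{-1/2})^2=\max_{\pi\ne\pi_\theta}\frac{\sum_{e\in\pi\triangle\pi_\theta}1/\eta_e}{(\Delta(\pi)+\lambda)^2}.$$
Hence $R\le\rho$.

Now let $\eta$ satisfy (1), and put $\eta'=2\eta+2\varphi(\eta)\mathbf 1_{\pi_\theta}$. The sets $\pi\setminus\pi_\theta$ and $\pi_\theta\setminus\pi$ have equal size, and $\eta_e\le\varphi(\eta)$ on every arc. Thus
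$$\sum_{e\in\pi\triangle\pi_\theta}\frac1{\eta'_e}\le\sum_{e\in\pi\setminus\pi_\theta}\frac1{\eta_e},\qquad\text{and so}\qquad v(\eta'^{-1/2})\le1.\tag{6}$$
This gives $\rho\le4R$, and Lemma 2 proves the first claim.

Finally, $w(u)$ is the expected maximum absolute value of fewer than $|\Pi|$ centered Gaussian variables whose largest standard deviation is $v(u)$. Therefore
$$v(u)/\sqrt2\le w(u)\le v(u)\sqrt{2\log(2|\Pi|)},\tag{7}$$
and the second claim follows by scaling. ∎

## C Lower Bounds

We use the change-of-measure inequality [14, Lemma 1], stated for MDPs in [1, Appendix C]. Suppose two MDPs differ only in their Gaussian means $r$ and $r'$. Let $n_e$ count the visits to $e$ up to a stopping time, and let $F$ be an event determined at that time. Then
$$\sum_e\mathbb E_r[n_e]\frac{(r_e-r'_e)^2}{2\sigma^2}\ \ge\ \mathrm{kl}\big(\mathbb P_r(F),\mathbb P_{r'}(F)\big)\ \ge\ \mathbb P_r(F)\log\frac1{\mathbb P_{r'}(F)}-\log2,\tag{8}$$
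where $\mathrm{kl}$ is the binary relative entropy.

### C.1 Proof of Theorem 1

We may assume $\mathbb E[\tau]<\infty$. Then $\eta_e=\mathbb E[n_e]$ is a flow of value $\mathbb E[\tau]$. All events below are intersected with $\{\tau<\infty\}$.

*Coverage.* Let $e$ be an arc that some path avoids. Probabilities of events on which $e$ is never visited do not depend on $r_e$. Taking $r_e$ very large shows that $\mathbb P(n_e=0,\ e\notin\widehat\pi)\le\delta$. Taking it very negative shows that $\mathbb P(n_e=0,\ e\in\widehat\pi)\le\delta$. So $\eta_e\ge1-2\delta\ge1/2$. An arc that lies on all paths carries the whole flow, so it also has $\eta_e\ge1/2$. Hence $\mathbb E[\tau]\ge W/2$.

*Variance constraints.* Fix $\pi\ne\pi^\star$ and $D>\Delta(\pi)+2\epsilon$. Let $Q=\sum_{e\in\pi\setminus\pi^\star}1/\eta_e$. Define $x_e=D/(Q\eta_e)$ on $\pi\setminus\pi^\star$ and $x_e=0$ elsewhere. Then $x(\pi)=D$, $x(\pi^\star)=0$ and $\sum_e\eta_ex_e^2=D^2/Q$.

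- Under the means $r-x$, the path $\pi^\star$ keeps its return. Any answer with $x(\widehat\pi)>\epsilon$ is therefore wrong.
- Under the means $r+x$, the path $\pi$ has return above $r(\pi^\star)+2\epsilon$. Any answer with $x(\widehat\pi)\le\epsilon$ is therefore wrong.

Under $r$, one of these two events has probability at least $1/2$. Under the corresponding alternative it has probability at most $\delta$. So (8) gives $D^2/(2\sigma^2Q)\ge\frac12\log(1/4\delta)$. Letting $D$ decrease to $\Delta(\pi)+2\epsilon$, we obtain
$$Q\le\frac{4(\Delta(\pi)+\epsilon)^2}{\sigma^2\log(1/4\delta)}.$$
Thus the flow $4\eta/(\sigma^2\log(1/4\delta))$ satisfies (1) at $(r,\epsilon)$. Lemma 2 gives $\Gamma\le48\,\mathbb E[\tau]/(\sigma^2\log(1/4\delta))$. ∎

### C.2 Proof of Theorem 4

The bound on $\Gamma$ is Lemma 1 with $N=H^2$.

*Part (a).* Let $T=8\max_a\mathbb E_{\mathcal M_a}[\tau]$. Truncate the algorithm after $\lfloor T\rfloor$ episodes, and call its answer $\widehat a$ (arbitrary if it was truncated). On each $\mathcal M_a$, this answer is $\epsilon$-optimal with probability at least $5/8$, and it then agrees with $a$ in at least $3H/4$ stages. So for uniformly random $a$ and $h$, we have $\mathbb P(\widehat a_h=a_h)\ge15/32$.

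Fix $h$ and the other coordinates of $a$. Let $\mathbb P_i$ be the law when $a_h=i$, and let $\mathbb P_0$ be the law when all means at stage $h$ are zero. Then $\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le8T\epsilon^2/H^2$. By the inequalities of Pinsker and Jensen,
$$\frac1H\sum_{i=1}^H\mathbb P_i(\widehat a_h=i)\le\frac1H+2\epsilon\sqrt{T/H^3}.$$
Averaging and using $H\ge4$ gives $2\epsilon\sqrt{T/H^3}\ge7/32$. Hence $T/8\ge H^3/(700\epsilon^2)$.

*Part (b).* Let $r^a$ denote the means of $\mathcal M_a$. For each power of two $K\le H$, put
$$t_K=\frac{\epsilon}{16K^{3/4}H^{1/4}},\qquad J_K=\Big\lceil\frac{4H}K\log\frac2\delta\Big\rceil,\qquad n_K=\Big\lceil\frac{8\beta}{t_K^2}\Big\rceil,$$
where $\beta=\log(2H^2\sum_KJ_K)$.

For each $K$, the algorithm draws $J_K$ independent uniform paths and plays each one $n_K$ times. It raises an alarm if, in any such batch, an empirical mean differs from $r^a_e$ by more than $t_K/2$. If there is no alarm, it returns $a$. Otherwise it plays each of the $H$ constant-action paths $\lceil8H\epsilon^{-2}\log(4H^H/\delta)\rceil$ times and returns the best path for these new estimates. By a union bound over paths, this fallback errs with probability at most $\delta/2$. On other graphs, the algorithm runs SPI.

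To prove correctness, suppose that $a$ is not $\epsilon$-optimal for the true means $r$. Let $m_h$ be the largest value of $|r_e-r^a_e|$ at stage $h$. Since $a$ is optimal for $r^a$, we have $\sum_hm_h>\epsilon/2$. As $\sum_{k\le H}k^{-3/4}\le4H^{1/4}$, there is a $k$ such that the $k$-th largest $m_h$ exceeds $\epsilon/(8k^{3/4}H^{1/4})$.

Take the power of two with $K\le k<2K$. Then $K$ arcs in distinct stages deviate from $r^a$ by more than $t_K$. A uniform path contains one of them with probability $1-(1-1/H)^K\ge K/(2H)$. If it does, its batch raises an alarm with probability at least $1/2$. The probability of no alarm is thus at most $(1-K/(4H))^{J_K}\le\delta/2$, and the algorithm is PAC.

On $\mathcal M_a$, an alarm has probability at most $2e^{-\beta}H\sum_KJ_K=1/H$. The test uses
$$\sum_KJ_Kn_K\lesssim\frac{\beta H^{3/2}\log(1/\delta)}{\epsilon^2}\sum_K\sqrt K\lesssim\frac{\beta H^2\log(1/\delta)}{\epsilon^2}$$
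episodes, and $\beta\lesssim\log(H\log(1/\delta))$. The fallback adds $O\big(H(H\log H+\log(1/\delta))/\epsilon^2\big)$ in expectation, which is within the claimed bound. ∎

## D Sample Complexity Bounds (Proofs of Theorems 2 and 3)

### D.1 The estimation procedure

We use the tail form of Talagrand's comparison inequality [15, Theorem 4.1]. There is a universal constant $C_0$ with the following property. If $X$ has independent centered 1-sub-Gaussian coordinates and $\mathcal T\subset\mathbb R^N$ is finite and symmetric, then with probability at least $1-e^{-t^2}$,
$$\max_{y\in\mathcal T}\langle X,y\rangle\le C_0\Big(\mathbb E\max_{y\in\mathcal T}\langle Z,y\rangle+t\max_{y\in\mathcal T}|y|_2\Big).\tag{9}$$
We set $C_1=(120C_0)^2$.

**Lemma 4.** Let $\theta$ be arbitrary, $\lambda_\star>0$ and $\beta\ge1$. The design in $\mathrm{Estimate}(\theta,\lambda,\beta)$ can be computed in polynomial time. With probability at least $1-e^{-\beta}$, the output satisfies $\|\widehat r-r\|_{\theta,\lambda}\le1/24$ and the number of episodes is at most
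$$C\sigma^2\big(\beta\,\Gamma(\theta,\lambda)+\gamma(\theta,\lambda)\big)+W.$$

*Proof.* **The sample average.** Fix $u$ with $w(u)=1$. By (7), $v(u)\le\sqrt2$, so $\widehat w(u)$ is a $\sqrt{2/m}$-Lipschitz function of $(Z^1,\dots,Z^m)$ with mean 1. Gaussian concentration gives $\mathbb P(|\widehat w(u)-1|>1/4)\le2e^{-m/64}$.

The seminorm $\widehat w$ vanishes on the kernel of $w$, so we may pass to the quotient by this kernel. The unit sphere of $w$ then has a $1/4$-net with at most $9^N$ points. By the choice of $m$, with probability at least $1-e^{-\beta}/2$ we have $|\widehat w-1|\le1/4$ on the whole net.

On this event, the supremum $M$ of $\widehat w$ on the sphere satisfies $M\le5/4+M/4$, so $M\le5/3$. The infimum is at least $3/4-M/4\ge1/3$. Thus
$$w/3\le\widehat w\le5w/3.\tag{10}$$
Under (10), every feasible flow in Step 2 has $w((\eta^2)^{-1/2})\le3$, and the optimal value of Step 2 lies between $\gamma(\theta,\lambda)/9$ and $25\gamma(\theta,\lambda)/9$.

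**Accuracy and cost.** By (6), $v((\eta^1)^{-1/2})\le1$. Conditionally on $n$, we have $\widehat r-r=\sigma n^{-1/2}\odot X$ with $X$ as in (9). Apply (9) with $t^2=2\beta$, so that the failure probability is at most $e^{-\beta}/2$. Under (10), this gives
$$\|\widehat r-r\|_{\theta,\lambda}\le C_0\sigma\big(w(n^{-1/2})+\sqrt{2\beta}\,v(n^{-1/2})\big)\le\frac{C_0(3+\sqrt2)}{\sqrt{C_1}}\le\frac1{24}.$$
The number of episodes is $\varphi^\star(n)\le C_1\sigma^2(\beta\varphi(\eta^1)+\varphi(\eta^2))+W$, as claimed.

**Computation.** The condition "$x(\pi)\le s$ for all $\pi$" holds if and only if there are node potentials $U$ with
$$U(\text{sink})=0,\qquad U(\text{source})\le s,\qquad U(\text{tail of }e)\ge x_e+U(\text{head of }e)\quad\text{for all }e.$$
The slack constraint has this form with $x=\theta+b$ and $s=\theta(\pi_\theta)+\lambda$. For $t\ge0$, the constraint $\|y\|_{\theta,\lambda}\le t$ is the pair of such conditions with $x=t\theta\pm y$ and $s=x(\pi_\theta)+t\lambda$, which are linear in $(t,y)$. So Steps 1 and 2 have polynomially many linear constraints. Their only nonlinear constraints are $b_eg_e\ge\eta_e^{-1}$ and $u_e\ge\eta_e^{-1/2}$, respectively.

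By Lemmas 1 and 3, and (10) for Step 2, both optimal values lie in $[\lambda_\star^{-2}/C,\ CN^2\lambda_\star^{-2}]$. There is a flow of value $\lambda_\star^{-2}$ that puts at least $\lambda_\star^{-2}/N$ on every arc, and adding it preserves feasibility. At the cost of a constant factor, we may therefore require $\lambda_\star^2\eta_e\in[1/N,C'N^2]$ for a large enough universal $C'$.

On this range, replace $\eta_e^{-p}$, for $p\in\{1,1/2\}$, by its linear interpolant on a geometric grid of ratio 2. The interpolant is convex, has $O(\log N)$ pieces, and lies between $\eta_e^{-p}$ and $(\eta_e/2)^{-p}$. We obtain linear programs whose solutions are feasible for the original problems, at the cost of another factor 2. The program of Step 2 can be infeasible only if (10) fails, and in that case we set $\eta^2=0$. ∎

### D.2 Accurate guesses

Recall that $\theta$ is $\lambda$-accurate if $\|\theta-r\|_{r,\lambda}\le1/4$.

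**Lemma 5.** Let $\lambda>0$ and let $\theta$ be $\lambda$-accurate. Then $\Delta^\theta(\pi)+\lambda$ and $\Delta(\pi)+\lambda$ are within a factor $3/2$ of each other for every $\pi$. The seminorms $\|\cdot\|_{\theta,\lambda}$ and $\|\cdot\|_{r,\lambda}$ are within a factor 3.

*Proof.* Accuracy means that $|\theta(\pi^\star)-\theta(\pi)-\Delta(\pi)|\le(\Delta(\pi)+\lambda)/4$ for every $\pi$. Hence
$$\Delta^\theta(\pi)+\lambda\ge\theta(\pi^\star)-\theta(\pi)+\lambda\ge\tfrac34(\Delta(\pi)+\lambda).$$
Applied to $\pi_\theta$, accuracy gives $\theta(\pi_\theta)-\theta(\pi^\star)\le\lambda/4$. Hence
$$\Delta^\theta(\pi)+\lambda\le\tfrac\lambda4+\tfrac54(\Delta(\pi)+\lambda)\le\tfrac32(\Delta(\pi)+\lambda).$$
For any $y$, the triangle inequality through $\pi^\star$ now gives
$$|y(\pi)-y(\pi_\theta)|\le\|y\|_{r,\lambda}\big(\Delta(\pi)+\lambda+\Delta(\pi_\theta)+\lambda\big)\le3\|y\|_{r,\lambda}\big(\Delta^\theta(\pi)+\lambda\big).$$
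The reverse comparison follows in the same way, with $r$ and $\theta$ exchanged. ∎

The quantities $\rho$ and $\gamma$ depend on $(\theta,\lambda)$ only through the seminorm. Together with Lemma 3, this shows that
$$\|\cdot\|_{\theta,\lambda}\lesssim\|\cdot\|_{r,\epsilon}\quad\Longrightarrow\quad\Gamma(\theta,\lambda)\lesssim\Gamma\ \text{ and }\ \gamma(\theta,\lambda)\lesssim\gamma.\tag{11}$$

### D.3 One attempt

Let $\iota=\log(e/\delta_0)$ and
$$B=\sigma^2\Gamma\log(1/\delta)+\big(\sigma^2\gamma+\sigma^2\Gamma(\Lambda+\iota)+W\big)\log N.$$

**Lemma 6.** Run attempt $k$ without interruption. With probability at least $1-(2\delta_0+\delta)/16$, it passes test (2) after at most $C(B+\sigma^2\Gamma\log k)$ episodes.

*Proof.* Consider the event on which all initial errors satisfy $|\theta_e-r_e|\le\sigma\sqrt{2\log(32N/\delta_0)}$ and every call to Estimate satisfies the conclusions of Lemma 4. Its complement has probability at most
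$$\frac{\delta_0}{16}+\sum_{\ell\ge1}\frac{\delta_0}{32\ell^2}+\frac\delta{16}\le\frac{2\delta_0+\delta}{16}.$$
We work on this event.

**The guess stays accurate.** Two paths differ in at most $2H$ arcs, so the initial $\theta$ is $\lambda$-accurate. If $\theta$ is $\lambda$-accurate and $\theta'$ is the next guess, Lemma 5 gives
$$\|\theta'-r\|_{r,\lambda/2}\le2\|\theta'-r\|_{r,\lambda}\le6\|\theta'-r\|_{\theta,\lambda}\le\tfrac14 .$$

**Cost of the loop.** Whenever the loop body runs, $\lambda>\epsilon$ and $\Delta^\theta_{\min}<6\lambda$. At least two paths have $\Delta^\theta(\pi)\le\Delta^\theta_{\min}$, so one of them differs from $\pi^\star$. For that path, Lemma 5 gives $\epsilon_\star\le\Delta(\pi)+\lambda<11\lambda$.

Also $\|\cdot\|_{\theta,\lambda}\le3\|\cdot\|_{r,\lambda}\le3\|\cdot\|_{r,\epsilon}$, so (11) applies. Lemmas 1 and 3 give $\Gamma(\theta,\lambda),\gamma(\theta,\lambda)\lesssim N^2/\lambda^2$, using $|\Pi|\le2^N$. They also give $\Gamma,\gamma\gtrsim\epsilon_\star^{-2}$. Consequently,
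$$\max\Big\{\frac{\Gamma(\theta,\lambda)}{\Gamma},\frac{\gamma(\theta,\lambda)}{\gamma}\Big\}\lesssim\min\Big\{1,\frac{N^2\epsilon_\star^2}{\lambda^2}\Big\}.$$
The values of $\lambda$ halve and remain above $\epsilon_\star/11$. So the right-hand side sums to $O(\log N)$ over the loop.

The number of iterations is $O(\log N+\log^+(\sigma^2\iota/\epsilon_\star^2))$. In particular, every call in the loop has $\beta\lesssim\Lambda+\iota$. Since $\log^+x\le\log W+x/W$, all the additive terms $W$ together contribute $O(W\log N+\sigma^2\Gamma\iota)$. Hence Lines 1 and 2 use $O(B)$ episodes.

**Verification.** At the exit of the loop, put $\mu=\max(\lambda,\epsilon)$. Then $\theta$ is $\mu$-accurate and $\mu\le\epsilon+\Delta^\theta_{\min}/6$. So $\Delta^\theta(\pi)+\mu\le\frac76(\Delta^\theta(\pi)+\epsilon)$ for $\pi\ne\pi_\theta$, and
$$\|\cdot\|_{\theta,\epsilon}\le\tfrac76\|\cdot\|_{\theta,\mu}\le\tfrac72\|\cdot\|_{r,\mu}\le\tfrac72\|\cdot\|_{r,\epsilon}.$$
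By (11), Line 3 uses $O(B+\sigma^2\Gamma\log k)$ episodes. The same chain gives $\|\theta-r\|_{\theta,\epsilon}\le7/8$, and hence $\|\widehat r-\theta\|_{\theta,\epsilon}\le22/24$. Therefore, for every $\pi$,
$$\widehat r(\pi)-\widehat r(\pi_\theta)\le-\Delta^\theta(\pi)+\tfrac{22}{24}\big(\Delta^\theta(\pi)+\epsilon\big),$$
which implies (2). ∎

### D.4 Conclusion of the proofs

*Proof of Theorem 3.* By Lemma 1, $\log\log(16+\sigma^2\Gamma)\lesssim\Lambda$. Hence there is a $k_0$ with $2^{k_0}\lesssim B$ such that $2^k\ge C(B+\sigma^2\Gamma\log k)$ for all $k\ge k_0$. By Lemma 6, each attempt $k\ge k_0$ stops the algorithm with probability at least $3/4$, independently of earlier attempts. So
$$\mathbb E[\tau]\le\sum_{k\le k_0}2^k+\sum_{k>k_0}2^k4^{-(k-k_0)}\le3\cdot2^{k_0}\lesssim B.$$
For $\delta_0=1$, this is the first claim. For $\delta_0=\delta$, the algorithm stops by attempt $k_0$ with probability at least $1-\delta$, and then $\tau\le2^{k_0+1}\lesssim B$. This is the second claim. The bound on $\gamma$ follows from Lemma 3. ∎

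*Proof of Theorem 2.* We have just shown that $\tau<\infty$ almost surely when $\epsilon_\star>0$. Now take any instance, and suppose that attempt $k$ reaches Line 3 with some guess $\theta$, accurate or not. The exit condition ensures $\epsilon+\Delta^\theta_{\min}>0$, so Lemma 4 applies. Except with probability $\delta/(16k^2)$, we have $\|\widehat r-r\|_{\theta,\epsilon}\le1/24$. In that case, (2) implies $r(\pi)-r(\pi_\theta)\le\epsilon$ for all $\pi$. Summing over $k$ bounds the error probability by $\delta$. ∎

## E Hardness (Proof of Theorem 5)

A Label Cover instance $G$ consists of a distribution over constraints $(u,v,P)$. Here $u\in U$ and $v\in V$ are vertices, and $P$ is a partial map from a finite alphabet to itself. The value $\mathrm{val}(G)$ is the maximum, over labelings $f$ of $U$ and $f'$ of $V$, of the probability that $P(f(u))=f'(v)$. We use the following result.

> **[13, Corollary 1.4].** For every constant $c>0$, given a Label Cover instance of size $n$ with alphabet size at most $n$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-c}$.

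Take $c=\kappa+1$ and assume that $n$ is large. By adding labels that satisfy no constraint, we may take the alphabet to be $\mathbb Z_n$. Let $\mu$ denote the marginal laws of $u$ and $v$, and discard vertices of probability zero.

**The MDP.** At the initial state, a *safe* action has mean reward $2\epsilon$ and leads to a separate path with no further choices. All other mean rewards are zero. The rest of the MDP is as follows.

1. At stage 1, each action $z\in\mathbb Z_n$ leads to the state $(z,u)$, with $u\sim\mu$.
2. At stage 2, in state $(z,u)$, the agent picks $a\in\mathbb Z_n$. A constraint $(u,v,P)$ is drawn conditionally on $u$, and the next state is $(v,P(a)+z)$. If $P(a)$ is undefined, a uniform label is used in its place.
3. At stage 3, each state $(v,y)$ has $n^3$ actions.

The size $N$ is polynomial in $n$. Set
$$L=N^{\kappa^2},\qquad\delta=e^{-L},\qquad\epsilon=(NL)^{-\kappa^2},\qquad T=\frac{n^4L}{100\epsilon^2}.$$
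Then $L$, $1/\epsilon$ and $T$ are polynomial in $n$. A policy is $\epsilon$-optimal exactly when it takes the safe action.

**Lemma 7.** If $\mathrm{val}(G)=1$, every $(\epsilon,\delta)$-PAC algorithm has $\mathbb P(\tau\le T)<1/3$.

*Proof.* Let $(f,f')$ satisfy all constraints. For $z\in\mathbb Z_n$ and $j\in[n^3]$, define the set of stage-3 state-action pairs
$$D_{z,j}=\{((v,f'(v)+z),\,j):v\in V\}.$$
These $n^4$ sets are disjoint. So one of them receives at most $T/n^4$ expected visits during the first $\min(\tau,\lfloor T\rfloor)$ episodes.

Raise the means on this set to $4\epsilon$. The policy that plays $z$, then $f(u)$, then $j$ reaches the set with probability 1. It has return $4\epsilon$, so the safe action is a wrong answer in the modified MDP.

Let $F$ be the event that $\tau\le T$ and the answer takes the safe action. It has probability at most $\delta$ in the modified MDP. If $\mathbb P(\tau\le T)\ge1/3$ in the original MDP, then $\mathbb P(F)\ge1/3-\delta\ge1/4$ there. Inequality (8) would then give
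$$0.08L=\frac{8\epsilon^2T}{n^4}\ge\frac L4-\log2,$$
which is false for $L\ge5$. ∎

**Lemma 8.** $\ \mathcal C_{\rm LB}\le(n^4\,\mathrm{val}(G)+n^3)/\epsilon^2$.

*Proof.* Let $\bar\omega$ be the visitation probabilities of the policy that chooses uniformly among the non-safe actions. Since the shift $z$ is uniform, its entries at the three stages are $1/n$, $\mu(u)/n^2$ and $\mu(v)/n^4$.

A deterministic non-safe policy $\pi$ fixes a shift $z$ and a labeling $f$ of $U$. Let $q_v(y)$ be the conditional probability, given $v$, that it reaches $(v,y+z)$. Then
$$\sum_e\frac{(p^\pi_e)^2}{\bar\omega_e}=n+n^2+n^4\sum_v\mu(v)\sum_yq_v(y)^2,$$
where the sum on the left is over the non-safe part of the MDP. Label each $v$ by a maximizer of $q_v$. Undefined values of $P$ contribute at most $1/n$ to each $q_v(y)$, so
$$\sum_v\mu(v)\sum_yq_v(y)^2\le\sum_v\mu(v)\max_yq_v(y)\le\mathrm{val}(G)+\frac1n .$$

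In the definition of $\mathcal C_{\rm LB}$, choose a safe $\pi'$ and $\omega=(\bar\omega+p^{\pi'})/2$. Safe policies $\pi$ contribute zero. Every other policy has gap $2\epsilon$, and its support is disjoint from that of $\pi'$. Hence, for $n\ge3$,
$$\mathcal C_{\rm LB}\le\frac4{9\epsilon^2}\big(3+n+n^2+n^3+n^4\,\mathrm{val}(G)\big)\le\frac{n^4\,\mathrm{val}(G)+n^3}{\epsilon^2}.\qquad∎$$

*Proof of Theorem 5.* With our parameters, each of the two remainder terms inside the brackets of (4) is at most $L/\epsilon^2$, and the factor in front is $O_\kappa(\log^\kappa n)$. Suppose $\mathrm{val}(G)\le(\log n)^{-\kappa-1}$. By Lemma 8, the right-hand side of (4) is at most
$$O_\kappa(\log^\kappa n)\Big(\frac{n^4}{\log^{\kappa+1}n}+n^3+3\Big)\frac L{\epsilon^2},$$
which is below $T$ for large $n$. The algorithm then stops within $T$ episodes with probability at least $2/3$. If instead $\mathrm{val}(G)=1$, this probability is below $1/3$ by Lemma 7.

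Given $G$, we can build the MDP and simulate the first $\lfloor T\rfloor$ episodes of the algorithm in polynomial time. The algorithm reads only polynomially many bits of the rewards, so these bits and the transitions can be sampled in polynomial time within total variation distance $1/10$ overall. Checking whether the algorithm has stopped distinguishes the two cases with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
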